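\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}

\title{The Advantage of Natural Gradient Descent over\\ Every Coordinate System for Minimizing KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
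\maketitle

\begin{abstract}
Natural gradient descent (NGD) for the Kullback-Leibler (KL) divergence is usually compared with Euclidean gradient descent (GD) in a few standard coordinate systems. Such comparisons leave open whether its advantage belongs to the statistical model or only to a poor choice of coordinates. We compare NGD, whose condition number is $1$, with GD in all target-independent coordinate systems at once. On the probability simplex, a change of coordinates removes the advantage. On Gaussian families and Boltzmann machines, no change of coordinates does. For $n$-dimensional Gaussians whose variances range over a factor $K$, every coordinate system has condition number at least $K^{1/2-O(1/n)}$ at some target, up to a polynomial in $n\log K$. For diagonal Gaussians the exponent $1/2$ is attained by coordinates built from a snowflake curve. For Boltzmann machines with $n$ units, in any coordinates and with any learning rate that is stable at all targets, GD is slower than NGD by a factor $2^{\Omega(n)}$ at some target. Finally, we quantify how much redundant parameters can help. For Gaussian covariances, the best normalized parameterization with $D\gg n^2$ parameters needs about $K^{\lfloor n^2/4\rfloor/D}$ iterations.
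\end{abstract}

\section{Introduction}\label{sec:intro}
The natural gradient method \cite{amari98} preconditions the gradient by the inverse Fisher information matrix. Its convergence has been analyzed in many settings (see \cite{martens}, and \cite{fisherrao} for recent rates on Gaussian families). Because the preconditioner is expensive, much work looks for a parameterization in which the ordinary gradient does the same job. Examples are centering in Boltzmann machines \cite{melchior}, whitening in neural networks \cite{desjardins}, deep factorizations \cite{arora}, and reparameterizations of mirror descent \cite{amid,ghai,li}.

Datar and Ay \cite{datar} examined this comparison for the KL divergence on the probability simplex. They showed that continuous-time rates can be changed at will by rescaling the coordinates, and that the discrete-time advantage of NGD over GD in the mixture and exponential coordinates comes from the condition number. They also found coordinates with condition number $1$, but these depend on the unknown target. The remaining question is the one that decides whether the natural gradient is needed at all:
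\begin{quote}
\emph{Is there one coordinate system in which Euclidean gradient descent is well conditioned for all targets?}
\end{quote}
Curvature prevents the Fisher matrix from being exactly the identity \cite{holland}. However, normal coordinates have condition number close to $1$ on any small region, so a large lower bound must come from a global argument. To our knowledge, no such bound covering all coordinate systems was known for the models studied here. Our contributions are as follows.
\begin{enumerate}
\item On the simplex the answer is yes (Proposition~\ref{prop:simplex}). The advantage found in \cite{datar} is therefore specific to the coordinates considered there.
\item We prove a lower bound that holds for all coordinate systems on a general statistical model (Proposition~\ref{prop:routing}). It shows that the answer is no for Gaussians and Gaussian mixtures, even if the learning rate is tuned for each target (Theorem~\ref{thm:gauss}). For products of location-scale families, the exponent is asymptotically sharp in two regimes (Theorem~\ref{thm:upper}).
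\item For Boltzmann machines, which \cite{datar} proposes as a next case, we prove lower bounds that are exponential in the number of units (Theorem~\ref{thm:boltzmann}).
\item We prove nearly matching bounds on the trade-off between the number of parameters and the number of iterations of the nonlinear GD dynamics (Theorem~\ref{thm:over}).
\end{enumerate}
The proofs adapt ideas from conformal and coarse geometry, which are credited where they are used.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For $Q\succ0$, let $\cond(Q)=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Constants are absolute unless stated otherwise.

\section{Information Geometry Preliminaries and Gradient Dynamics}
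This section fixes the models and the two measures of conditioning used below. For background, see \cite{amari16}.

\subsection{Statistical Models and Coordinate Systems}
Let $\M$ be a $d$-dimensional statistical manifold with Fisher metric $g$. A \emph{coordinate system} is a diffeomorphism $F$ from $\M$ onto an open subset of $\R^d$. We make no assumption on the shape of this set, on the size of the derivatives of $F$, or on the cost of computing $F$. Let $G_F(q)$ be the Fisher matrix at $q$ in the coordinates $w=F(p)$. If $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $dF_q:(T_q\M,g)\to\R^d$, then the eigenvalues of $G_F(q)$ are $\sigma_i^{-2}$.

Besides the open simplex $S_n$ of distributions on $n+1$ points, we consider the following models. Throughout, $K\ge1000$.
\begin{itemize}
\item $\cG_{m,k}(K)$ consists of the products $\bigotimes_{i=1}^m\cN(\mu_i,\tau_i^2I_k)$ with $\mu_i\in(0,1)^k$ and $1/K<\tau_i^2<1$. Here $d=m(k+1)$. The case $k=1$ is the diagonal Gaussian family.
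\item $\cC_n$ consists of all $\cN(0,\Sigma)$ on $\R^n$, and $\cC_n(K)$ is the subset with $I/K\prec\Sigma\prec I$. Here $d=n(n+1)/2$.
\item $\mathcal{X}_{m,k}(K)$ consists of the mixtures $\sum_{i=1}^m\pi_i\cN(\mu_i,\tau_i^2I_k)$ with positive weights, distinct means in $\R^k$, and $1/K<\tau_i^2<1$. Here $d=m(k+2)-1$.
\item $\mathcal{B}_n$ is the Boltzmann machine without hidden units \cite{amari92}. It consists of all $p\propto e^f$ on $\{0,1\}^n$, where $f$ is a polynomial of degree at most two.
\end{itemize}

\subsection{Gradient and Natural Gradient Dynamics}
For a target $q\in\M$, let $\cL_q(p)=\mathrm{KL}(q\|p)$. In any coordinates, the Hessian of $\cL_q$ at its minimizer is $G_F(q)$. The same holds for the reverse divergence. With $e(t)=w(t)-F(q)$, the dynamics linearized at the target are
\begin{equation}\label{eq:lin}
\text{GD:}\quad e(t+1)=\bigl(I-\alpha G_F(q)\bigr)e(t),\qquad\qquad
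\text{NGD:}\quad e(t+1)=(1-\alpha)e(t).
\end{equation}
Put $\kappa=\cond G_F(q)$. With the optimal learning rate, GD contracts by $(\kappa-1)/(\kappa+1)$ per step. A relative gradient error of size $1/\kappa$ can destabilize it, and it amplifies the variance of additive noise by up to $(\kappa+1)^2/(4\kappa)$. These are Theorems 5, 7 and 8 of \cite{datar}, whose arguments apply to any positive definite Hessian. Optimally tuned heavy-ball momentum replaces $\kappa$ by $\sqrt\kappa$ in the contraction factor \cite{polyak}. NGD corresponds to $\kappa=1$.

The best that coordinates can achieve is therefore measured by
\[
\kappa(\M)=\inf_F\,\sup_{q\in\M}\cond G_F(q),
\qquad\qquad
\bar\kappa(\M)=\inf_F\frac{\sup_q\lambda_{\max}(G_F(q))}{\inf_q\lambda_{\min}(G_F(q))}.
\]
Clearly $\kappa(\M)\le\bar\kappa(\M)$. The first quantity applies when the learning rate is tuned for each target. The second applies when one learning rate serves all targets. In that case stability requires $\alpha\le2/\sup_q\lambda_{\max}(G_F(q))$, so the worst-case contraction factor is at least $1-2/\bar\kappa(\M)$.

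\section{Convergence Analysis with Optimally Tuned Learning Rates}
We begin with the simplex. Its Fisher metric is that of a piece of a round sphere, so stereographic projection gives the following.

\begin{proposition}[Optimally conditioned coordinates on the simplex]\label{prop:simplex}
In the coordinates $w_i=\sqrt{p_i}/(1+\sqrt{p_{n+1}})$, $1\le i\le n$, the Fisher matrix of $S_n$ is $16(1+\|w\|^2)^{-2}I$. Hence $\kappa(S_n)=1$ and $\bar\kappa(S_n)\le4$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:simplex}. \end{proof}

In these coordinates the Euclidean gradient is a positive multiple of the natural gradient at every point. We now describe a property of a model that rules out anything similar.

An \emph{$(\ell,V)$-routing} of $\M$ is a random piecewise smooth path $\gamma:[0,1]\to\M$ with three properties. Its endpoints are independent and identically distributed. Its Fisher speed is at most $\ell$. For every $t$, the point $\gamma(t)$ has density at most $1/V$ with respect to the Fisher volume. The \emph{prior} of the routing is the law of $\gamma(t)$ at an independent uniform time $t$.

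\begin{proposition}[Lower bound for general models]\label{prop:routing}
Let $d\ge2$, and let $q$ be drawn from the prior of an $(\ell,V)$-routing of $\M$. Then every coordinate system $F$ satisfies
\[
\E\sqrt{\cond G_F(q)}\ \ge\ \left(\frac{V}{(24\ell)^d}\right)^{1/(d-1)}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:routing}. \end{proof}

The proof is a length-volume argument. It is related to Hersch's conformal eigenvalue bound \cite{hersch} and to the flow method of \cite{biswal}. Large volume and small diameter alone are not enough. For example, $\cG_{1,k}(K)$ has both, but it is a piece of hyperbolic space and has $\kappa=1$. Its short paths all pass through a bottleneck where the variance is large. With two or more variances, a path can raise them one at a time and avoid any bottleneck. The same mechanism underlies the large separation profiles of products of trees and of higher-rank symmetric spaces \cite{bst,hmt}. It gives the main result of this section.

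\begin{theorem}[Lower bound for Gaussian models]\label{thm:gauss}
Let $\M$ be $\cG_{m,k}(K)$ or $\mathcal{X}_{m,k}(K)$ with $m\ge2$, or let $\M=\cC_n(K)$ with $n\ge3$. In the last case put $k=\lfloor(n-1)/2\rfloor$ and $m=n-k$. Let $\beta=k(m-1)/(d-1)$. There is a prior on $\M$ under which every coordinate system $F$ satisfies
\[
\E\sqrt{\cond G_F(q)}\ \ge\ \frac{K^{\beta/2}}{(d\log K)^C}.
\]
In particular, $\kappa(\M)\ge K^{\beta}/(d\log K)^{2C}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:gauss}. \end{proof}

For full covariances, $\beta=\frac12-O(1/n)$. For diagonal Gaussians, $\beta=\frac12-\frac1{4m-2}$. For $\cG_{m,k}$ and $\mathcal{X}_{m,k}$, the exponent $\beta$ tends to $1$ as $m,k\to\infty$. The prior does not depend on $F$, so the bound also covers coordinates that are chosen at random or learned from other targets.

\subsection{Sharpness of the Exponent}
\begin{theorem}[Coordinates with near-optimal conditioning]\label{thm:upper}
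The following statements hold.
\begin{itemize}
\item[(i)] $\bar\kappa(\cG_{m,k}(K))\le K$ and $\bar\kappa(\cC_n(K))\le K$.
\item[(ii)] For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\bar\kappa(\cG_{m,1}(K))\le C_\varepsilon K^{1/2+\varepsilon}$ for all $m$ and $K$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

When $m$ and $k$ are both large, means and standard deviations thus have nearly the best exponent among all coordinates on $\cG_{m,k}(K)$. For diagonal Gaussians they do not. There the optimal exponent lies within $1/(4m-2)$ of $1/2$, and the coordinates in (ii) reach $1/2$ by mapping each factor into a domain bounded by a snowflake curve.

\section{Convergence Analysis for Boltzmann Machines}
For Boltzmann machines we use a second obstruction. At large weights, a discrete exponential family is governed by a polyhedral subdivision, as in toric degenerations \cite{garcia}. If $N$ cells meet around a face of codimension two, the Fisher geometry there resembles the product of $\R^{d-2}$ with a cone of angle of order $N$. The next lemma shows that coordinates cannot flatten such a cone.

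\begin{lemma}[Lower bound from a cone of large angle]\label{lem:cone}
Let $\Omega$ be finite, let $\cV\subset\R^\Omega$ be a subspace of dimension $d+1\ge4$ that contains the constants, and let $\M=\{p\propto e^f:f\in\cV\}$. Let $f_0,f_1,f_2\in\cV$ with $f_0$ nowhere zero. Put $\Omega_\pm=\{x:\pm f_0(x)>0\}$ and
\[
\ell_x(z)=f_0(x)+z_1f_1(x)+z_2f_2(x),\qquad
\Pi=\{z\in\R^2:\ell_x(z)\le0\ \text{for all } x\in\Omega_-\}.
\]
Suppose that
\begin{itemize}
\item[(a)] $f_1,f_2$ form a basis of the space of functions in $\cV$ that vanish on $\Omega_+$;
\item[(b)] $\Pi$ is bounded;
\item[(c)] there are distinct $x^1,\dots,x^N\in\Omega_-$ and points $z^1,\dots,z^N\in\Pi$ such that $x^j$ is the only $x\in\Omega_-$ with $\ell_x(z^j)=0$.
\end{itemize}
Then $\bar\kappa(\M)\ge(N/8\pi)^2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:cone}. \end{proof}

The proof finds a short Euclidean circle that links the axis of the cone. Linking arguments of this type are a standard obstruction to good parameterizations of metric spaces \cite{semmes}. Pairwise interactions are enough to make $N$ exponential in the number of units.

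\begin{theorem}[Exponential lower bounds for Boltzmann machines]\label{thm:boltzmann}
Let $n\ge4$.
\begin{itemize}
\item[(i)] $\bar\kappa(\mathcal{B}_n)\ge2^{2n/9-10}$.
\item[(ii)] There is a four-dimensional linear space of weights and biases whose model $\M\subset\mathcal{B}_n$ satisfies $\kappa(\M)\ge2^{n/3}/n^C$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:boltzmann}. \end{proof}

By (i), for any coordinates on $\mathcal{B}_n$ and any learning rate that is stable at all targets, there is a target at which GD in \eqref{eq:lin} needs $2^{\Omega(n)}$ steps to halve the error. NGD needs one. In contrast, the larger model of all positive distributions on $\{0,1\}^n$ has $\bar\kappa\le4$ by Proposition~\ref{prop:simplex}.

\section{Convergence Analysis Under Overparameterization}
We now allow more parameters than dimensions. The local condition number alone is then no longer informative. Indeed, one can embed the model isometrically and project onto it from a thin neighborhood; Nash's theorem is used in a similar way in \cite{li}. We therefore count iterations of the nonlinear dynamics. As observed in \cite{datar}, the scale of the parameters must be fixed for such a comparison to be meaningful.

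Call a smooth map $\Phi:\R^D\to\cC_n$ with $\Phi(0)=\cN(0,I)$ \emph{admissible} if it has two properties. First, its Fisher matrix is at most $I$ everywhere, so that learning rate $1$ is stable at every parameter value. Second, for every $q\in\cC_n(K)$, the iterates
\[
w(t+1)=w(t)-\nabla(\cL_q\circ\Phi)(w(t)),\qquad w(0)=0,
\]
satisfy the usual descent condition
\begin{equation}\label{eq:descent}
\cL_q(\Phi(w(t+1)))\le\cL_q(\Phi(w(t)))-\tfrac12\|w(t+1)-w(t)\|^2 .
\end{equation}
Let $T(D,K)$ be the least $t$ for which some admissible $\Phi$ achieves $\cL_q(\Phi(w(t)))\le1$ for all $q\in\cC_n(K)$.

\begin{theorem}[Parameters versus iterations]\label{thm:over}
Let $n\ge2$, $d=n(n+1)/2$ and $a=\lfloor n^2/4\rfloor$. There are constants $c,C$, depending only on $n$, such that the following hold.
\begin{itemize}
\item[(i)] For every $D$, we have $1+\sqrt{T(D,K)\,n\log K}\ge(cK^{a/2})^{1/D}$.
\item[(ii)] For every $D>4d$, some admissible $\Phi$ reaches loss $\varepsilon\in(0,1]$ for all $q\in\cC_n(K)$ within $C(\log K)^C K^{a/(D-4d)}\log(2/\varepsilon)$ iterations.
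\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:over}. \end{proof}

Up to logarithmic factors, $T(D,K)$ thus lies between $K^{a/D}$ and $K^{a/(D-4d)}$. For fixed $n$, on the order of $\log K/\log\log K$ parameters are necessary and sufficient for an iteration count that is polylogarithmic in $K$. Part (i) is a packing argument. Part (ii) uses a random thick embedding in the spirit of \cite{gromovguth}, together with the local lemma as in \cite{naor}.

\subsection{Summary}
Table~\ref{tab:summary} collects the results on coordinate systems.

\begin{table}[ht]
\centering
\caption{Best conditioning over all coordinate systems. Factors polynomial in $d$, $n$ and $\log K$ are omitted. NGD has condition number $1$ in every row.}\label{tab:summary}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Model} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
Simplex & $\kappa=1$ & $\bar\kappa\le4$\\
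Diagonal Gaussians $\cG_{m,1}(K)$ & $\kappa\ge K^{1/2-1/(4m-2)}$ & $\bar\kappa\le C_\varepsilon K^{1/2+\varepsilon}$\\
Location-scale products $\cG_{m,k}(K)$ & $\kappa\ge K^{1-O(1/m+1/k)}$ & $\bar\kappa\le K$\\
Full covariances $\cC_n(K)$ & $\kappa\ge K^{1/2-O(1/n)}$ & $\bar\kappa\le K$\\
Gaussian mixtures $\mathcal{X}_{m,k}(K)$ & $\kappa\ge K^{1-O(1/m+1/k)}$ & --\\
Boltzmann machine $\mathcal{B}_n$ & $\bar\kappa\ge2^{2n/9}$ & --\\
Subfamily of $\mathcal{B}_n$ with tied weights & $\kappa\ge2^{n/3}$ & --\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Outlook}
Whether a change of coordinates can replace the natural gradient depends on the global Fisher geometry of the model. On the simplex it can. On Gaussian models and Boltzmann machines it cannot, and the gap is exponential in $\log K$ and in $n$, respectively. For Gaussian covariances, redundant parameters reduce the exponent in inverse proportion to their number.

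These results have limits. The bounds on $\kappa$ and $\bar\kappa$ concern the linearized dynamics, and they compare iteration counts, not the cost of an iteration. They do not cover methods that adapt a diagonal or block preconditioner during the run. The constructions in Theorems~\ref{thm:upper}(ii) and~\ref{thm:over}(ii) establish sharpness and are not proposed as practical methods.

Theorem~\ref{thm:boltzmann}(i) assumes a common learning rate and uses targets with very large weights. We do not know whether $\kappa(\mathcal{B}_n)$ is exponential, or whether polynomially bounded weights suffice. The optimal exponent for full covariances, which lies between $\frac12-O(1/n)$ and $1$, also remains open.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:simplex}}\label{app:simplex}
The Fisher metric is $\sum_i dp_i^2/p_i=4\sum_i(d\sqrt{p_i})^2$. This is four times the round metric of the unit sphere at the point $\sqrt p$. The vector $w$ is the stereographic projection of $\sqrt p$ from $-e_{n+1}$, and in stereographic coordinates the round metric is $4\|dw\|^2/(1+\|w\|^2)^2$. Finally, $\|w\|^2=(1-\sqrt{p_{n+1}})/(1+\sqrt{p_{n+1}})<1$, so all eigenvalues lie between $4$ and $16$. \qed

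\subsection{Proof of Proposition~\ref{prop:routing}}\label{app:routing}
Let $\nu$ be the law of $F(\gamma(0))$. Let $r_0$ be the infimum of the radii of closed balls of $\nu$-measure at least $1/2$. Since $\nu$ has a density, $r_0>0$. Choose such a ball $B$ with radius $r<2r_0$, and let $B'$ be the concentric ball of radius $3r/2$.

Every ball of radius $r/2$ has measure less than $1/2$. By independence, with probability at least $1/4$ we have both $F(\gamma(0))\in B$ and $\|F(\gamma(1))-F(\gamma(0))\|>r/2$. On this event, $F\circ\gamma$ has length at least $r/2$ inside $B'$. Hence
\[
r/8\le\ell\;\E\bigl[\sigma_1(q)\,\mathbf 1_{F(q)\in B'}\bigr].
\]
Put $H=\sigma_1/\sigma_d=\sqrt{\cond G_F}$ and $J=\sigma_1\cdots\sigma_d$. Then $\sigma_1^d\le H^{d-1}J$, and H\"older's inequality gives
\[
\left(\frac r{8\ell}\right)^d\le(\E H)^{d-1}\;\E\bigl[J(q)\,\mathbf 1_{F(q)\in B'}\bigr].
\]
The prior has density at most $1/V$, and $F$ is injective with Jacobian $J$. So the last expectation is at most $\vol(B')/V\le(3r)^d/V$. The radius $r$ cancels, and the claim follows. \qed

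\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
All three models contain a region of the following form.

\begin{lemma}\label{lem:box}
Let $m\ge2$, $k\ge1$, $R\ge2$ and $0<\delta\le1\le\lambda$. Suppose that an open subset of $\M$ is diffeomorphic to the box
\[
(X,s,y)\in(0,\delta)^{m\times k}\times(0,R)^m\times(0,\delta)^{d-m(k+1)},
\]
and that on this box $\lambda^{-2}g_0\le g\le\lambda^2g_0$, where
\[
g_0=\sum_{i=1}^me^{2s_i}\|dX_i\|^2+\|ds\|^2+\|dy\|^2
\]
and $X_i$ is the $i$th row of $X$. Put $\beta=k(m-1)/(d-1)$. Then there is a prior under which $\E\sqrt{\cond G_F(q)}\ge e^{\beta R}\,(\delta/(\lambda dR))^C$ for every $F$.
\end{lemma}
\begin{proof}
Draw $(X,s,y)$ and $(X',s',y')$ independently and uniformly from the part of the box where all $s_i>R-1$. Join them by $3m+1$ straight segments, each traversed at constant coordinate speed in time $1/(3m+1)$. For $i=1,\dots,m$ in turn:
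\begin{enumerate}
\item lower $s_i$ by $R-1$;
\item move $(X_i,s_i)$ to $(X_i',s_i'-R+1)$;
\item raise $s_i$ by $R-1$.
\end{enumerate}
Finally, move $y$ to $y'$.

During the second step $s_i<1$. So each segment, if traversed in unit time, has $g_0$-speed at most $3\sqrt d\,R$. The Fisher speed of the path is therefore at most $\ell=12\lambda d^{3/2}R$.

At a fixed time, the $d$ coordinates of the path are independent. Each is a constant plus a convex combination of two independent uniform variables on an interval of length at least $\delta$. Their joint Lebesgue density is thus at most $(2/\delta)^d$. At all times, at least $m-1$ of the $s_i$ exceed $R-1$. So along the path, the density of the Fisher volume is at least
\[
\lambda^{-d}e^{k\sum_is_i}\ge(e\lambda)^{-d}e^{k(m-1)R}.
\]
We obtain an $(\ell,V)$-routing with $V=(\delta/(2e\lambda))^de^{k(m-1)R}$. Now apply Proposition~\ref{prop:routing} and use $d/(d-1)\le2$.
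\end{proof}

In each model we take $e^{2R}=K/16$, so that $R\ge2$. It remains to exhibit a box for which $\lambda$ and $1/\delta$ are bounded by a polynomial in $d$.

\paragraph{Location-scale products.} With $X_i=\mu_i$ and $s_i=-\log\tau_i$, the Fisher metric is
\begin{equation}\label{eq:ls}
g=\sum_{i=1}^m\frac{\|d\mu_i\|^2+2k\,d\tau_i^2}{\tau_i^2}=\sum_{i=1}^m\bigl(e^{2s_i}\|dX_i\|^2+2k\,ds_i^2\bigr).
\end{equation}
Take $\delta=1$ and $\lambda=\sqrt{2k}$.

\paragraph{Mixtures.} Take $\delta=1/(2m)$, $\tau_i=e^{-s_i}$ and $\mu_i=iLe_1+X_i$ for a large $L$. Put $\pi_i=\delta+y_i$ for $i<m$, so that all $m$ weights exceed $\delta$. Let $p_i$ be the $i$th component, $p$ the mixture, $\rho_i=\pi_ip_i/p$, and $S_i=d\log(\pi_ip_i)$. Then
\[
g=\sum_{i,j}\int p\,\rho_i\rho_j\,S_iS_j .
\]
The term $i=j$ equals $\int\pi_ip_i\rho_iS_i^2$. A term with $i\ne j$ is at most $\frac12\int(\pi_ip_i\rho_jS_i^2+\pi_jp_j\rho_iS_j^2)$ in absolute value. As $L\to\infty$, we have $\rho_i(\mu_i+x)\to1$ for each $x$, uniformly on the closure of the box. By dominated convergence, $g$ converges uniformly on the box to
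\[
\sum_{i=1}^m\Bigl(\frac{d\pi_i^2}{\pi_i}+\pi_i\bigl(e^{2s_i}\|dX_i\|^2+2k\,ds_i^2\bigr)\Bigr).
\]
For large $L$ we may therefore take $\lambda=Cd$.

\paragraph{Full covariances.} Split $x=(x_1,x_2)\in\R^k\times\R^m$ and write
\[
x_1\sim\cN(0,P),\qquad x_2\mid x_1\sim\cN(Xx_1,\,EQE),\qquad E=\diag(e^{-s_i}),
\]
where $Q$ has unit diagonal. Let $y$ list the independent entries of $P-I$ and $Q-I$, and take $\delta=1/(2n)$. Then $\|P-I\|$, $\|Q-I\|$ and $\|X\|$ are less than $1/2$.

The covariance is $\Sigma=U\diag(P,EQE)U^T$ with $U=\left(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right)$, and $\|U^{\pm1}\|<3/2$. Its spectrum thus lies in $(\frac29e^{-2R},\frac{27}8)$. The isometry $\Sigma\mapsto\frac8{27}\Sigma$ maps the box into $\cC_n(K)$. The chain rule for Fisher information gives
\[
g=\tfrac12\|P^{-1/2}dP\,P^{-1/2}\|_F^2+\|Q^{-1/2}E^{-1}dX\,P^{1/2}\|_F^2+\tfrac12\|Q^{-1/2}AQ^{-1/2}\|_F^2,
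\]
where $A=dQ-\diag(ds)Q-Q\diag(ds)$. The diagonal of $A$ is $-2\,ds$. Hence $\|ds\|\le\frac12\|A\|_F$ and $\|dQ\|_F\le\frac52\|A\|_F$, while $\|A\|_F\le\|dQ\|_F+3\|ds\|$. It follows that $g\asymp g_0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
(i) By \eqref{eq:ls}, the Fisher eigenvalues in the coordinates $(\mu_i,\sqrt{2k}\,\tau_i)$ lie in $(1,K)$. On $\cC_n$ use $Y=\log\Sigma$ with the Frobenius inner product. Let $t_i$ be the eigenvalues of $Y$. In an eigenbasis,
\begin{equation}\label{eq:log}
g=\frac12\sum_{i,j}\left(\frac{\sinh((t_i-t_j)/2)}{(t_i-t_j)/2}\right)^2dY_{ij}^2 .
\end{equation}
On $\cC_n(K)$, each squared factor lies in $[1,K]$.

(ii) Fix $b\in(1/2,1)$ with $b\le1/2+\varepsilon$. Constants in this part depend on $b$. We use four classical facts.
\begin{enumerate}
\item There is a curve $f_*:[0,1]\to\mathbb C$ with $|f_*(x)-f_*(x')|\asymp|x-x'|^b$ \cite{assouad}.
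\item Let $\Gamma$ be a Jordan curve through $\infty$ such that $|\zeta_1-\zeta_3|\le C|\zeta_1-\zeta_2|$ whenever $\zeta_3$ lies on $\Gamma$ between $\zeta_1$ and $\zeta_2$. Then a Riemann map from the upper half-plane onto a side of $\Gamma$ that fixes $\infty$ extends to a quasiconformal map of $\mathbb C$ \cite[Chapter IV]{ahlfors}.
\item Quasiconformal homeomorphisms of $\mathbb C$ are quasisymmetric \cite[Chapter 3]{aim}.
\item An increasing quasisymmetric homeomorphism of $\R$ extends to a real-analytic diffeomorphism of the upper half-plane that is bi-Lipschitz in the hyperbolic metric \cite{douady}.
\end{enumerate}
By the Arzel\`a--Ascoli theorem, the maps $x\mapsto j^b\bigl(f_*(\frac12+\frac xj)-f_*(\frac12)\bigr)$ have a subsequential limit $f:\R\to\mathbb C$ as $j\to\infty$. It satisfies $|f(x)-f(x')|\asymp|x-x'|^b$. The curve $\Gamma=f(\R)$ meets the hypothesis of Fact 2, which gives an extended Riemann map $\varphi$. The map $\varphi^{-1}\circ f$ is quasisymmetric, and we may assume that it is increasing by reversing $f$.

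Let $h$ be its extension from Fact 4, continued to $\mathbb C$ by reflection, and put $F_1=\varphi\circ h$. Then $F_1$ is quasiconformal and agrees with $f$ on $\R$. By quasisymmetry, for $y>0$,
\[
\dist(F_1(x+iy),\Gamma)\asymp|F_1(x+iy)-F_1(x)|\asymp|f(x+y)-f(x)|\asymp y^b.
\]
Koebe's theorem gives $\operatorname{Im}\zeta\cdot|\varphi'(\zeta)|\asymp\dist(\varphi(\zeta),\Gamma)$. Since $h$ is hyperbolically bi-Lipschitz, both singular values of $dF_1$ at $x+iy$, from the hyperbolic metric to the Euclidean metric, are $\asymp y^b$.

By \eqref{eq:ls}, the Fisher metric of one factor is twice the hyperbolic metric in the variable $\mu_j+i\sqrt2\,\tau_j$. Apply $F_1$ to each factor. All singular values of the resulting coordinate system lie in $[cK^{-b/2},C]$, so $\bar\kappa\le CK^b$. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
Let $F$ be a coordinate system whose singular values, after scaling, lie in $[1,\Lambda]$ everywhere. We show that $\Lambda\ge N/(8\pi)$. We may assume $N\ge2$. Below, $W\to\infty$ while $F$ and the model stay fixed, and $o(1)$ refers to this limit.

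\paragraph{Step 1: the Fisher metric near the axis.}
Let $\cV_0$ be a complement of $\operatorname{span}(1,f_1,f_2)$ in $\cV$. For each $W>0$, parameterize $\M$ by $(u,z)\in\cV_0\times\R^2$ through
\[
p(x)\propto\exp\bigl(W\ell_x(z)+u(x)\bigr).
\]
We call $\{z=0\}$ the axis. Define
\[
Z=\sum_{x\in\Omega_+}e^{Wf_0(x)},\qquad
|u|^2=\min_{t\in\R}\sum_{x\in\Omega_+}e^{Wf_0(x)}(u(x)-t)^2,\qquad
\psi(z)=\bigl(e^{W\ell_x(z)/2}\bigr)_{x\in\Omega_-}.
\]
By (a), no nonzero $u\in\cV_0$ is constant on $\Omega_+$. Since $f_0>0$ on $\Omega_+$, it follows that $|\cdot|$ is a Euclidean norm with $\max_x|u(x)|\le o(1)|u|$. We identify $(\cV_0,|\cdot|)$ isometrically with $\R^{d-2}$. Note also that $Z\to\infty$ and $\psi(0)=o(1)$.

Replace $g$ by $Zg$ and $F$ by $\sqrt Z\,(F-F(0,0))$. This leaves the singular values unchanged. Let
\[
\cU=\{(u,z):|u|\le1,\ \|\psi(z)\|\le1\}.
\]
This set is convex. Its points have $z\in\Pi$, so it is compact by (b). On $\cU$ we have $Zp(x)=(1+o(1))e^{W\ell_x(z)}$ uniformly. Up to a factor $1+o(1)$, the rescaled metric therefore equals
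\begin{equation}\label{eq:var}
\min_{t\in\R}\Bigl[\sum_{x\in\Omega_+}e^{Wf_0(x)}(du(x)-t)^2+\sum_{x\in\Omega_-}\bigl(2\,d\psi_x+\psi_x\,(du(x)-t)\bigr)^2\Bigr].
\end{equation}
Let $t'$ be $t$ minus the weighted mean of $du$ on $\Omega_+$. The first sum is then $|du|^2+Zt'^2$. The vector $(\psi_x(du(x)-t))_{x\in\Omega_-}$ has norm at most
\[
2\max_x|du(x)|+|t'|\le o(1)\,(|du|^2+Zt'^2)^{1/2}.
\]
So \eqref{eq:var} equals $(1+o(1))(|du|^2+4\|d\psi\|^2)$. In other words, $\Psi(u,z)=(u,2\psi(z))$ preserves lengths in $\cU$ up to a factor $1+o(1)$.

In particular, every path from $(0,0)$ to $\partial\cU$ has length at least $1-o(1)$. Since $F^{-1}$ does not increase lengths, a segment of length at most $3/4$ starting at $0$ cannot reach $F(\partial\cU)$. Thus $F(\cU)$ contains the ball $B$ of radius $3/4$ about $0$, and $\Psi\circ F^{-1}$ is $2$-Lipschitz on $B$.

\paragraph{Step 2: a round circle that links the axis.}
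Put $A_W(u)=F(u,0)$ for $|u|\le1/(4\Lambda)$. By Step 1, $\|A_W(u)\|\le1/2$ and
\[
\tfrac12|u-u'|\le\|A_W(u)-A_W(u')\|\le2\Lambda|u-u'|.
\]
Along a subsequence, $A_W$ converges uniformly to a map $A$ with the same bounds. By Rademacher's theorem, $A$ is differentiable at an interior point $u_0$. Its derivative $J$ satisfies $\|Jv\|\ge|v|/2$. Fix $r<1/8$ so small that the ball $|u-u_0|\le3r$ lies in the domain and, for all large $W$ in the subsequence,
\begin{equation}\label{eq:flat}
\|A_W(u)-A(u_0)-J(u-u_0)\|\le r/10\qquad\text{for }|u-u_0|\le3r .
\end{equation}
On this ball, let $P(u)$ be the orthogonal projection of $A_W(u)-A(u_0)$ onto $\im J$. By Sard's theorem, $P$ has a regular value $\xi$ with $\|\xi\|<r/10$. By \eqref{eq:flat}, the straight homotopy from $P$ to $J(\cdot-u_0)$ avoids $\xi$ on the boundary sphere. So $P^{-1}(\xi)$ has an odd number of points.

Consider the two-dimensional disc
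\[
\cD=\{A(u_0)+\xi+v:\ v\perp\im J,\ \|v\|\le r\}\subset B .
\]
Its points are within $1.2r$ of $A_W(u_0)$, so their preimages satisfy $|u-u_0|<3r$. By \eqref{eq:flat}, $\cD$ meets the image of the axis exactly at the points $A_W(u)$ with $u\in P^{-1}(\xi)$. These intersections are interior and transversal. Hence $0$ is a regular value of $z\circ F^{-1}:\cD\to\R^2$ with an odd number of preimages. The loop $z\circ F^{-1}(\partial\cD)$ therefore has odd winding number about $0$, and it meets every ray from $0$.

\paragraph{Step 3: the preimage of the circle is long.}
For each $j$, choose a point $p^j=(u^j,t_jz^j)$ of $F^{-1}(\partial\cD)$ with $t_j>0$. Since $t_jz^j\in\Pi$ and $\ell_{x^j}(tz^j)=(1-t)f_0(x^j)$, we have $t_j\le1$.

On the segment from $0$ to $z^j$, each coordinate $\psi_x$ is monotone. By (c), all coordinates with $x\ne x^j$ are $o(1)$ there. The segment from $(u^j,0)$ to $p^j$ lies in $\cU$, so its length is at most $2\psi_{x^j}(t_jz^j)+o(1)$. On the other hand, \eqref{eq:flat} gives $\|F(p^j)-A_W(u^j)\|\ge0.9r$. Therefore
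\[
2\psi_{x^j}(t_jz^j)\ge0.9r/\Lambda-o(1),\qquad\qquad \psi_{x^j}(t_iz^i)=o(1)\quad\text{for }i\ne j.
\]
For large $W$, the $N$ points $\Psi(p^j)$ are thus at mutual distance at least $r/(2\Lambda)$. They lie on the closed curve $\Psi\circ F^{-1}(\partial\cD)$, whose length is at most $4\pi r$. Hence $Nr/(2\Lambda)\le4\pi r$. \qed

\subsection{Proof of Theorem~\ref{thm:boltzmann}}\label{app:boltzmann}
(i) The bound is trivial for $n<13$. Otherwise let $m=\lfloor(n+5)/9\rfloor\ge2$. We verify the hypotheses of Lemma~\ref{lem:cone} with $N=2^m$.

\paragraph{A doubling system.}
Take $3m-2$ items $a_1,\dots,a_m$, $b_1,\dots,b_{m-1}$, $c_1,\dots,c_{m-1}$. Let $E_1,\dots,E_{3m-3}$ be the sets
\[
\{a_l,b_l\},\qquad\{a_l,c_l\},\qquad\{b_l,c_l,a_{l+1}\},\qquad 1\le l<m.
\]
A weight vector sums to zero on every $E_j$ exactly when it is a multiple of $\omega$, where $\omega_{a_l}=2^{l-1}$ and $\omega_{b_l}=\omega_{c_l}=-2^{l-1}$.

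\paragraph{The units.}
Use a unit $u_i$ for each item, two units $v_j,v_j'$ for each set $E_j$, and three units $y,r_1,r_2$. This accounts for $9m-5\le n$ units. Call the others spare, and let $s$ be their sum. Put $t_j=v_j+v_j'$ and define
\begin{align*}
A&=\sum_i\omega_iu_i,\qquad\qquad h=\sum_{l=1}^mu_{a_l}-(m+1)\Bigl(s+\sum_jt_j\Bigr),\\
P&=\sum_iu_i\Bigl(1-2\sum_{j:\,i\in E_j}t_j\Bigr)+\sum_j|E_j|\,(t_j+v_jv_j')+M_1\sum_{j<j'}t_jt_{j'},
\end{align*}
where $M_1$ is a large integer. If all $t_j=0$, then $P=\sum_iu_i$. If exactly one $t_j$ is nonzero, then
\[
P=\sum_{i\notin E_j}u_i+(2t_j-1)\sum_{i\in E_j}(1-u_i).
\]
If at least two are nonzero, then $P\ge1$ by the choice of $M_1$. We draw two conclusions.
\begin{itemize}
\item $P$ is a nonnegative integer. It vanishes exactly when $u$ and all $t_j$ are zero, or when exactly one $t_j$ is nonzero and $u=\mathbf 1_{E_j}$. In both cases $A=0$.
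\item $P-h$ is a nonnegative integer. It vanishes exactly when $s$, all $t_j$, and all $u_{b_l},u_{c_l}$ are zero.
\end{itemize}
For $0<\varepsilon<1$, define the quadratic polynomials
\begin{align*}
f_1&=yA,\qquad\qquad f_2=y(r_1-r_2),\\
f_0&=\tfrac12-P+(r_1-r_2)h-r_1(1-r_2)-M_2r_2(1-r_1)-\varepsilon A^2+M_3(1-y).
\end{align*}
Choose $M_2$ so that $f_0\le-1/2$ whenever $y=1$ and $(r_1,r_2)=(0,1)$. Then choose $M_3$ so that $f_0>0$ whenever $y=0$. On the remaining states, $y=1$ and
\begin{equation}\label{eq:rows}
f_0=\begin{cases}\ \ \frac12-P-\varepsilon A^2&\text{if }r_1=r_2,\\[2pt] -\frac12-(P-h)-\varepsilon A^2&\text{if }(r_1,r_2)=(1,0).\end{cases}
\end{equation}
Thus $f_0$ is nowhere zero, and $\Omega_+=\{y=0\}\cup\{y=1,\ r_1=r_2,\ P=0\}$.

\paragraph{Condition (a).}
Both $f_1$ and $f_2$ vanish on $\Omega_+$. Conversely, a quadratic polynomial that vanishes on $\Omega_+$ has the form $yL$, where $L$ is affine in the other units and vanishes when $r_1=r_2$ and $P=0$. Setting $u=v=v'=0$ shows that $L$ has no constant term and no spare units, and that $r_1,r_2$ have opposite coefficients. Next, set $u=\mathbf 1_{E_j}$ and let $(v_j,v_j')$ take its three nonzero values. This shows that the coefficients of $v_j$ and $v_j'$ vanish, and that the coefficients of $u$ sum to zero on $E_j$. Hence $L$ is a linear combination of $A$ and $r_1-r_2$.

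\paragraph{Condition (b).}
Take the four states in which $y$ and exactly one of $u_{a_1},u_{b_1},r_1,r_2$ are the only active units. They lie in $\Omega_-$ and have $(f_1,f_2)=(\pm1,0)$ or $(0,\pm1)$. So $\Pi$ is bounded.

\paragraph{Condition (c).}
For $0\le j<2^m$, let $x^j$ have $y=r_1=1$, the binary digits of $j$ in $u_{a_1},\dots,u_{a_m}$, and all other units zero. Put $z^j=(2\varepsilon j,\frac12-\varepsilon j^2)$. By \eqref{eq:rows},
\[
\ell_{x^i}(z^j)=-\tfrac12-\varepsilon i^2+2\varepsilon ij+\tfrac12-\varepsilon j^2=-\varepsilon(i-j)^2 .
\]
For every other $x\in\Omega_-$, equation \eqref{eq:rows} and the choice of $M_2$ give $\lim_{\varepsilon\to0}\ell_x(z^j)\le-1/2$. So (c) holds for small $\varepsilon$.

Lemma~\ref{lem:cone} and $m\ge(n-3)/9$ now give $\bar\kappa(\mathcal{B}_n)\ge4^m/(64\pi^2)\ge2^{2n/9-10}$.

\medskip
(ii) Let $N=2^{\lfloor n/2\rfloor}$. Read two disjoint groups of units as binary integers $\xi_1,\xi_2\in\{0,\dots,N-1\}$. Let $\M$ be the exponential family with statistics $\xi_1,\xi_1^2,\xi_2,\xi_2^2$, which are quadratic in the units. For a large absolute constant $L$, consider its members
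\[
p\propto\exp\Bigl(-\sum_{i=1}^2\frac{(\xi_i-\mu_i)^2}{2\tau_i^2}\Bigr),\qquad
\mu_i=\frac N2+\frac NLX_i,\qquad\tau_i=\frac NLe^{-s_i},
\]
where $X_i\in(0,1)$, $s_i\in(0,R)$ and $e^R=N/L^2$. By enlarging $C$ in the claim, we may assume $R\ge2$.

With $\zeta_i=(\xi_i-\mu_i)/\tau_i$, the Fisher metric is $\sum_i\operatorname{Var}(e^{s_i}\zeta_i\,dX_i-\zeta_i^2\,ds_i)$. The first four moments of $\zeta_i$ are ratios of Gaussian Riemann sums with mesh at most $1/L$, over an interval containing $[-L/4,L/4]$. For large $L$ they are uniformly close to the standard normal moments, so $g\asymp g_0$. Lemma~\ref{lem:box} with $m=2$, $k=1$ and $d=4$ gives $\kappa(\M)\ge e^{2R/3}/(CR)^C\ge2^{n/3}/n^C$. \qed

\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}
In this proof, constants depend only on $n$, and we identify $\cN(0,\Sigma)$ with $\Sigma$. The manifold $\cC_n$ is a simply connected symmetric space of nonpositive curvature. If $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma_q$, then
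\begin{equation}\label{eq:gaussfacts}
\cL_q(\Sigma)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i),\qquad
\dist(\Sigma,\Sigma_q)^2=\tfrac12\sum_i\log^2\lambda_i .
\end{equation}
The natural gradient is $\grad\cL_q=\Sigma-\Sigma_q$, with squared Fisher norm $\frac12\sum_i(\lambda_i-1)^2$. For $q\in\cC_n(K)$, the initial loss is at most $\frac n2\log K$.

By \eqref{eq:log} and Weyl's integration formula, the Fisher volume has density proportional to $\prod_{i<j}\sinh(|t_i-t_j|/2)$ in the logarithms $t_i$ of the eigenvalues of $\Sigma$. On a cube $[-b,0]^n$, the convex function $\sum_{i<j}|t_i-t_j|$ has maximum $ab$, attained at a vertex. Integrating near this vertex for the lower bound, and over the whole cube for the upper bound, we get
\begin{equation}\label{eq:vol}
cK^{a/2}\le\vol\cC_n(K)\le CK^{a/2}(\log K)^n .
\end{equation}

\paragraph{Proof of (i).}
Balls of radius $8$ have a fixed finite volume. So \eqref{eq:vol} provides $cK^{a/2}$ targets at mutual distance at least $8$.

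If $\cL_q(\Sigma)\le1$, then every $\log\lambda_i\ge-3$. Since $e^t-1-t\ge t^2/5$ for $t\ge-3$, equation \eqref{eq:gaussfacts} gives $\dist(\Sigma,\Sigma_q)\le3$. An admissible $\Phi$ is $1$-Lipschitz. Hence, at time $T=T(D,K)$, the iterates $w(T)$ for the chosen targets are at mutual distance at least $2$. By \eqref{eq:descent} and the Cauchy--Schwarz inequality, $\|w(T)\|\le\sqrt{Tn\log K}$. Comparing Euclidean volumes gives
\[
cK^{a/2}\le\bigl(1+\sqrt{Tn\log K}\bigr)^D .
\]

\paragraph{Proof of (ii), Step 1: a thick embedding.}
Put $\eta=1/(40\sqrt n)$. Let $\cD_t$ be the closed $t$-neighborhood of $\{I/(2K)\preceq\Sigma\preceq2I\}$ in the Fisher distance.

Every simply connected Riemannian symmetric space has a compact quotient by a free isometric action of a discrete group \cite{borel}. Every closed Riemannian $d$-manifold has a $C^1$ isometric embedding in $\R^{2d}$ \cite{nash}. Smooth such an embedding of a compact quotient of $\cC_n$, and lift it. This gives $s_0:\cC_n\to\R^{2d}$ with singular values in $[1-\eta,1+\eta]$ and with bounded covariant derivatives up to order three. Fix $r=r(n)\in(0,1)$ such that $\|s_0(p)-s_0(p')\|\ge\frac12\dist(p,p')$ whenever $\dist(p,p')\le10r$.

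Let $p_1,\dots,p_N$ be a maximal $r$-separated subset of $\cD_3$. By \eqref{eq:vol} and scale invariance, $N\le CK^{a/2}(\log K)^n$. Let $\phi_i$ be a smooth radial bump of fixed profile that equals $1$ on $B(p_i,r)$ and vanishes outside $B(p_i,2r)$. Define
\[
s_1=\sum_i\phi_iv_i,
\]
where the $v_i$ are independent and uniform in the unit ball of $\R^{D-2d}$. The supports have bounded overlap, so the derivatives of $s_1$ up to order three are bounded by $C$.

For $0<\delta<1$ and $\dist(p_i,p_j)\ge8r$, let $\mathcal{E}_{ij}$ be the event that $\|s_1(p)-s_1(p')\|\le\delta$ for some $p\in B(p_i,r)$ and $p'\in B(p_j,r)$. For fixed $p,p'$, this difference is $v_i$ plus a vector independent of $v_i$. A union bound over a $\delta$-net of $C\delta^{-2d}$ pairs gives
\[
\mathbb P(\mathcal{E}_{ij})\le C\delta^{-2d}(C\delta)^{D-2d}\le C^D\delta^{D-4d}.
\]
Each event involves only the $v_l$ with $p_l$ within distance $3r$ of $p_i$ or $p_j$. It is therefore independent of the collection of all but $CN$ other events.

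The Lov\'asz local lemma \cite{alon} states that events of probability at most $\theta$, each independent of the collection of all but $b$ others, can all be avoided if $e\theta(b+1)\le1$. Since $D/(D-4d)\le4d+1$, it applies with
\[
\delta=cN^{-1/(D-4d)} .
\]
Fix vectors $v_i$ that avoid all the events, and put $s=(s_0,c's_1)$ with $c'$ small. Then $s:\cC_n\to\R^D$ has singular values in $[1-2\eta,1+2\eta]$ and bounded derivatives up to order three. Moreover,
\begin{equation}\label{eq:thick}
\|s(p)-s(p')\|\ge c\min\{\dist(p,p'),\delta\}\qquad\text{for }p,p'\in\cD_3 .
\end{equation}

\paragraph{Step 2: the parameterization.}
Let $\rho=c''\delta$ with $c''$ small. Consider the map $(p,\nu)\mapsto s(p)+\nu$, where $p$ lies in the interior of $\cD_3$, $\nu$ is normal to $s$ at $p$, and $\|\nu\|<\rho$. By the derivative bounds and the inverse function theorem, this map is a diffeomorphism over every ball of a fixed small radius. By \eqref{eq:thick}, two pairs with the same image have base points in one such ball. So the map is a diffeomorphism onto an open tube. Write $(\pi(w),\nu(w))$ for its inverse.

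Implicit differentiation of $ds_p^{\,*}(w-s(p))=0$ shows that $\pi$ has bounded first and second derivatives. The kernel of $d\pi$ is the normal space, and its nonzero singular values lie in $[1-3\eta,1+3\eta]$. By \eqref{eq:thick}, if $w$ is at distance less than $\rho$ from $s(\cD_2)$, then a nearest point of $s(\cD_3)$ lies over the interior of $\cD_3$. So $w$ is in the tube and $\|\nu(w)\|=\dist(w,s(\cD_3))$.

Choose a smooth $\chi:\R^D\to[0,1]$ with $\|\nabla\chi\|\le C/\rho$ that equals $1$ where $\pi\in\cD_1$ and $\|\nu\|\le\rho/2$, and is supported where $\pi\in\cD_2$ and $\|\nu\|\le3\rho/4$. Define $\Phi_0(w)$ as the matrix power $\pi(w)^{\chi(w)}$ on the tube, and as $I$ elsewhere.

By \eqref{eq:log}, the map $\Sigma\mapsto\Sigma^t$ is $1$-Lipschitz for $t\in[0,1]$. For $\Sigma\in\cD_3$, the curve $t\mapsto\Sigma^t$ has speed at most $C\log K$. Hence $\Phi_0$ is smooth and $\Lambda$-Lipschitz, where $\Lambda=C_1\delta^{-1}\log K$ and $C_1$ is as large a constant as we wish. Put
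\[
\Phi(w)=\Phi_0\bigl(s(I)+w/\Lambda\bigr).
\]
Then $\Phi(0)=I$, and the Fisher matrix of $\Phi$ is at most $I$. After rescaling, GD on $\Phi$ with learning rate $1$ is GD on $\Phi_0$ with learning rate $\alpha=\Lambda^{-2}$, started at $s(I)$. Denote the latter iterates by $x_t$, and put $\Sigma_t=\pi(x_t)$.

\paragraph{Step 3: the dynamics.}
We show by induction that
\begin{equation}\label{eq:inv}
\Sigma_q/2\preceq\Sigma_t\preceq2I,\qquad\qquad\|\nu(x_t)\|\le\rho/4 .
\end{equation}
This holds at $t=0$. Suppose that it holds up to time $t$. Then $\lambda_i\in[1/(2K),2]$, and $\cL_q$ has bounded first and second covariant derivatives within distance $1$ of $\Sigma_t$. The next step has length at most $C\alpha\le\rho/8$, so it stays in the region where $\Phi_0=\pi$. Taylor's formula gives
\begin{equation}\label{eq:dec}
\cL_q(\Sigma_{t+1})\le\cL_q(\Sigma_t)-\frac1{2\alpha}\|x_{t+1}-x_t\|^2,
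\end{equation}
which is \eqref{eq:descent}. It also gives
\[
\Sigma_{t+1}=\Sigma_t+\alpha(\Sigma_q-\Sigma_t+E_t),\qquad
\|\Sigma_t^{-1/2}E_t\Sigma_t^{-1/2}\|_F\le7\eta\sqrt n+C\alpha\le\tfrac14 .
\]
Therefore
\[
(1-\tfrac54\alpha)\Sigma_t+\alpha\Sigma_q\preceq\Sigma_{t+1}\preceq(1-\tfrac34\alpha)\Sigma_t+\alpha\Sigma_q,
\]
and the first part of \eqref{eq:inv} is preserved.

Each step is orthogonal to $\ker d\pi$, so it is tangent to $s$ at the current base point. It thus increases the distance to $s(\cD_3)$ by at most $C$ times its squared length. Summing and using \eqref{eq:dec}, we get $\|\nu(x_{t+1})\|\le C\alpha\,n\log K\le\rho/4$. This completes the induction and shows that $\Phi$ is admissible.

Finally, $\lambda-1-\log\lambda\le4\log(2K)\,(\lambda-1)^2$ on $[1/(2K),2]$. Together with \eqref{eq:gaussfacts} and \eqref{eq:dec}, this gives
\[
\cL_q(\Sigma_{t+1})\le\Bigl(1-\frac{c\alpha}{\log K}\Bigr)\cL_q(\Sigma_t).
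\]
Since $1/\alpha\le C(\log K)^{2n+2}K^{a/(D-4d)}$ and the initial loss is at most $\frac n2\log K$, statement (ii) follows. \qed

\end{document}
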